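# Optimal Rates for Estimating the 2-Sinkhorn Divergence between Stationary Gaussian Processes from Their Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *2-Sinkhorn divergence* between two *Gaussian processes* (GPs) can be estimated from their marginals at $n$ random locations with error $\mathcal O(\epsilon^{-1}n^{-1/2})$, where $\epsilon$ is the entropic regularization. We determine how far this rate can be improved for *stationary* GPs on $[0,1]^d$, assuming no smoothness beyond continuity. With the same i.i.d. locations, the minimax error has order $\epsilon^{-1}n^{-3/2}$. If the locations may be chosen, it has order $\epsilon^{-1}n^{-2}$, and adaptive choices do not help. The upper and lower bounds match up to constants, and $\epsilon$ may decay polynomially in $n$. For periodic kernels the constants are dimension-free.

## 1 Introduction

*Gaussian processes* are a standard model for unknown functions, and comparing two such models requires a divergence between their covariance operators. *Optimal transport* (OT) supplies one. The debiased form of entropy-regularized OT, the *Sinkhorn divergence* (Genevay et al., 2018; Feydy et al., 2019), has a closed form for GPs (Minh, 2020). This form involves infinite-dimensional operators, so in practice it is computed from covariance matrices at finitely many locations.

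Mallasto (2021) called the error rate of this computation the *marginal complexity*, and stated the bound $\mathcal O(\epsilon^{-1}n^{-1/2})$ for the plug-in estimator at $n$ i.i.d. locations. Minh (2021) pointed out a flaw in the argument and proved the same rate using cross-covariance operators.

For arbitrary bounded kernels the exponent $1/2$ cannot be improved (Sec. 4). However, most kernels in use are *stationary*, including the RBF, Matérn and spectral mixture families. Stationarity does not limit how rough a kernel is or how slowly its eigenvalues decay, and it does not improve the exponent of the plug-in estimator on $[0,1]^d$. We know of no earlier rate faster than $n^{-1/2}$ for this class, and no earlier lower bound.

In this work we find the exact rates for stationary kernels. Our contributions are the following.

- We prove that no estimator has error below order $\epsilon^{-1}n^{-3/2}$ with i.i.d. locations, or below order $\min\{1,\epsilon^{-1}n^{-2}\}$ with adaptively chosen locations.
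- We construct estimators that attain both bounds. Theorem 6 gives the ranges of $\epsilon$.
- For periodic kernels the constants do not depend on $d$. The i.i.d. result then covers $\epsilon\ge n^{-1/2+\eta}$ for any $\eta>0$, which is the whole range where the earlier bound decays polynomially.

For fixed $\epsilon$ and $d$, the worst-case errors are as follows.

| Kernels | Plug-in, i.i.d. | Optimal, i.i.d. | Optimal, chosen |
|---|---|---|---|
| bounded | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| stationary | $n^{-1/2}$ | $n^{-3/2}$ | $n^{-2}$ |
| stationary and periodic | $n^{-1}$ | $n^{-3/2}$ | $n^{-2}$ |

Since $n$ locations reveal a stationary kernel at about $n^2$ lags, Monte Carlo averaging suggests the rate $n^{-1}$. Both optimal rates are faster than this. They rest on two observations. The influence function of the divergence is regular even when the kernels are not (Lemma 1). Also, a sample can be reweighted to have error $1/n$ in every fixed direction, up to a small bias, without knowing its mean (Lemma 3).

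We use several known ideas. The reweighting is a fractional version of the self-balancing walk (Alweiss et al., 2021) and of kernel halving (Dwivedi & Mackey, 2024). Unlike the kernel quadrature of Bach (2017), it does not require the kernel mean embedding. Our bias reduction is of the type studied by Koltchinskii (2022) and Koltchinskii & Li (2023). The control variates use sparse grids (Smolyak, 1963) and iterated Monte Carlo projection (see Krieg, 2017). The designs combine sparse rulers, familiar from Toeplitz covariance estimation (Eldar et al., 2020), with randomized Frolov lattices (Krieg & Novak, 2017; Ullrich, 2017).

## 2 Background

### 2.1 Stationary Gaussian Processes and Covariance Operators

**Stationary kernels.** Let $\mathcal X=[0,1]^d$ with the uniform measure $\rho$. A stationary GP has a constant mean, which a single marginal reveals, so we consider centered GPs with kernels $K_i(x,y)=k_i(x-y)$, $i=0,1$. Let $\mathcal K_d$ be the set of pairs $(k_0,k_1)$ of real continuous positive semidefinite functions on $\mathbb R^d$ with $k_i(0)\le1$. Let $\mathcal K_d^{\rm per}\subset\mathcal K_d$ consist of the $\mathbb Z^d$-periodic pairs. For a periodic kernel, the eigenvalues of the covariance operator on $L^2(\mathcal X,\rho)$ are the Fourier coefficients.

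**Cross-covariance operators.** Let $\mathcal H_i$ be the reproducing kernel Hilbert space of $K_i$ on $\mathbb R^d$, and put
$$u_i(x)=K_i(\cdot,x),\qquad C_{ij}=\int u_i(x)\otimes u_j(x)\,d\rho(x).$$

### 2.2 Optimal Transport

**Sinkhorn divergence.** Let $\mathrm{OT}_\epsilon(\nu_0,\nu_1)$ be the minimum of $\mathbb E_\pi\|X-Y\|^2+\epsilon D_{\rm KL}(\pi\|\nu_0\otimes\nu_1)$ over couplings $\pi$. For the laws $\nu_i$ of the two GPs on $L^2(\mathcal X,\rho)$, our target is
$$S=\mathrm{OT}_\epsilon(\nu_0,\nu_1)-\tfrac12\mathrm{OT}_\epsilon(\nu_0,\nu_0)-\tfrac12\mathrm{OT}_\epsilon(\nu_1,\nu_1).$$
The closed form of Minh (2020; 2021, Sec. 4) can be written as
$$S=\tfrac12G(C_{00})+\tfrac12G(C_{11})-G(C_{01}),\qquad G(C)=\sum_j g(\sigma_j(C)),\tag{1}$$
where $\sigma_j$ are the singular values and
$$g(0)=0,\qquad g'(s)=\frac{8s}{\epsilon+\sqrt{\epsilon^2+16s^2}}.$$
Since $0\le g'\le2$ and each $C_{ij}$ has trace norm at most one, $|S|\le2$.

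**Minimax risks.** An estimator sees $x_1,\dots,x_n\in\mathcal X$ and the exact matrices $(k_i(x_a-x_b))_{a,b}$, $i=0,1$. It may be randomized. For a class $\mathcal K$, consider
$$\inf_{\hat S}\ \sup_{(k_0,k_1)\in\mathcal K}\mathbb E|\hat S-S|.$$
We denote this by $R_n^{\rm iid}(\mathcal K)$ when the locations are i.i.d. from $\rho$. We denote it by $R_n^{\rm des}(\mathcal K)$ when the estimator chooses them, possibly using the values already seen.

## 3 Marginal Complexity for Stationary Covariance Operators

Sec. 3.1 establishes the smoothness of the divergence, and Sec. 3.2 proves the lower bounds. Secs. 3.3 and 3.4 construct the estimators, and Sec. 3.5 collects the rates.

**Assumptions and notation.** Let $\mathcal F$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H_0\oplus\mathcal H_1$. Write $A_{ij}$ for the blocks of $A\in\mathcal F$. With $u=(u_0,u_1)$, define
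$$\Phi(x)=\tfrac12u(x)\otimes u(x),\qquad \mu=\int\Phi\,d\rho,$$
$$J(A)=\tfrac12G(2A_{00})+\tfrac12G(2A_{11})-G(2A_{01}).$$
Then $\|\Phi(x)\|\le1$ and $S=J(\mu)$.

Call a combination $\sum_aw_a\Phi(x_a)$ with known real weights *observable*. The data determine inner products of observable vectors, because $\langle\Phi(x),\Phi(y)\rangle=\frac14(k_0(x-y)+k_1(x-y))^2$. They also determine $J$ at such vectors. Indeed, with $W=\operatorname{diag}(w)$ and observed matrices $\mathbf K_i$, the nonzero squared singular values of $\sum_aw_au_i(x_a)\otimes u_j(x_a)$ are the nonzero eigenvalues of $W\mathbf K_iW\mathbf K_j$.

Constants $c,C$ never depend on $n$, $\epsilon$ or the kernels. They may depend on $d$ only in statements about $\mathcal K_d$. For that class we use the condition
$$\gamma:=\max\{1,\epsilon^{1-d}\}\le n^{1/(4d)}.\tag{$\star$}$$
It always holds if $d=1$, and it holds for any fixed $\epsilon$ once $n$ is large. For $k\in\mathbb N_0^d$, write $|k|=\sum_ik_i$.

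### 3.1 Smoothness Results

**Proposition 1.** *The function $J$ is smooth on $\mathcal F$, with $J(0)=0$ and $\nabla J(0)=0$. Everywhere, $\|D^2J\|\le8/\epsilon$ and $\|D^kJ\|\le C_k\epsilon^{1-k}$ for $k\ge2$.*

*Proof.* Put $a=\epsilon/4$ and $\nu(\lambda)=\frac2\pi\sqrt{1-a^2/\lambda^2}$. Substituting $y^2=\lambda^2-a^2$ gives
$$\int_a^\infty\frac{2s\,\nu(\lambda)}{\lambda^2+s^2}\,d\lambda=\frac{4s}\pi\int_0^\infty\frac{y^2\,dy}{(y^2+a^2)(y^2+a^2+s^2)}=g'(s).$$
Hence $G=\int_a^\infty L_\lambda\,\nu(\lambda)\,d\lambda$, where
$$L_\lambda(C)=\tfrac12\log\det(I+\lambda^{-2}H_C^2),\qquad H_C=\begin{pmatrix}0&C\\C^*&0\end{pmatrix}.$$
With $Z=(H_C-i\lambda)^{-1}$, we have $DL_\lambda(C)[E]=\frac12\operatorname{Tr}[(Z+Z^*)H_E]$ and $DZ[E]=-ZH_EZ$. So for $k\ge2$, the derivative $D^kL_\lambda$ is a sum of $(k-1)!$ terms of the form $\pm\operatorname{Re}\operatorname{Tr}[ZH_{E_1}\cdots ZH_{E_k}]$. Its norm is at most $(k-1)!\,2^{k/2}\lambda^{-k}$.

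Integrating in $\lambda$ gives $\|D^kG\|\le C_k\epsilon^{1-k}$ and $\|D^2G\|\le\int_a^\infty2\lambda^{-2}\nu\,d\lambda=g''(0)=4/\epsilon$. The claims for $J$ follow from $\|A\|^2=\|A_{00}\|^2+\|A_{11}\|^2+2\|A_{01}\|^2$. ∎

Let $B=\nabla J(\mu)$, and define the *influence function* $\psi(x)=\langle B,\Phi(x)\rangle$. Proposition 1 gives $|S|\le4/\epsilon$, $\|B\|\le8/\epsilon$, and
$$|J(\mu+e)-S-\langle B,e\rangle|\le4\epsilon^{-1}\|e\|^2.\tag{2}$$

Translations act isometrically on each $\mathcal H_i$. They induce a strongly continuous orthogonal group $(U_x)_{x\in\mathbb R^d}$ on $\mathcal F$, with $\Phi(x)=U_x\Phi(0)$ and $J\circ U_x=J$. By Stone's theorem, $U_x=\int e^{2\pi i\xi\cdot x}\,d\mathsf E(\xi)$ on the complexification. Put
$$\langle\xi\rangle=\prod_i\max\{1,|\xi_i|\},\qquad P_R=\mathsf E\{\xi:\langle\xi\rangle\le R\}.$$
This set is symmetric, so $P_R$ is an orthogonal projection on the real space $\mathcal F$.

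**Lemma 1.** *(a) On $\mathcal K_d^{\rm per}$, let $P$ project onto the vectors fixed by every $U_x$. Then $P\Phi(x)=\mu$, $PB=B$, and $\psi$ is constant.*

*(b) On $\mathcal K_d$, we have $|\partial_i\psi|\le16/\epsilon$ and $|\partial^\alpha\psi|\le C\gamma/\epsilon$ for all $\alpha\in\{0,1\}^d$. Moreover,*
$$\|(I-P_R)\mu\|\le C/R,\qquad\|(I-P_R)B\|\le C\gamma/(\epsilon R).$$

*Proof.* Invariance of $J$ gives $U_xB=\nabla J(U_x\mu)$. In the periodic case $P=\int U_x\,d\rho(x)$ and $U_x\mu=\mu$, which proves (a).

In general, $U_x\mu=\int_{x+\mathcal X}\Phi$. Its derivative $\partial^\alpha$ is a signed sum of $2^{|\alpha|}$ integrals of $\Phi$ over faces of the cube. It is therefore continuous and has norm at most $2^{|\alpha|}$. The chain rule and Proposition 1 give
$$\|\partial_iU_xB\|\le16/\epsilon,\qquad\|\partial^\alpha U_xB\|\le C\max_{1\le j\le d}\epsilon^{-j}=C\gamma/\epsilon.$$
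These bound the derivatives of $\psi(x)=\langle U_{-x}B,\Phi(0)\rangle$. Finally, $\langle\xi\rangle^2\le\sum_\alpha\xi^{2\alpha}$, so for $b\in\{\mu,B\}$ the spectral theorem yields $R^2\|(I-P_R)b\|^2\le\sum_\alpha\|\partial^\alpha U_xb\|^2$. ∎

### 3.2 Lower Bounds

Both lower bounds take $k_1=0$ and build $k_0$ from the periodic triangle
$$b_D(t)=(1-D\operatorname{dist}(t,\mathbb Z))_+,\qquad D\ge2.$$
Its Fourier coefficients are $p_j=D^{-1}\operatorname{sinc}^2(\pi j/D)$. They lie in $[0,1/D]$ and sum to one. For every integer $\omega\ge1$, the pair $k_0(t)=b_D(\omega t_1)$, $k_1=0$ belongs to $\mathcal K_d^{\rm per}$. By (1), its divergence is $s(D):=\frac12\sum_jg(p_j)$, which does not depend on $\omega$.

**Lemma 2.** *If $D\ge\max\{2,5/\epsilon\}$, then $s'(D)\le-1/(3\epsilon D^2)$.*

*Proof.* We have $\sum_jp_j^2=\int_0^1b_D^2=2/(3D)$, $\sum_jp_j^3\le D^{-2}$, and $|\partial_Dp_j|\le\|\partial_Db_D\|_1=D^{-2}$. Also $|g'(p)-4p/\epsilon|\le16p^3/\epsilon^3$. Termwise differentiation gives
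$$s'(D)\le-\frac2{3\epsilon D^2}+\frac8{\epsilon^3D^4}\le-\frac1{3\epsilon D^2}.\qquad∎$$

**Theorem 1 (Lower Bound for I.I.D. Marginals).** *If $\epsilon\ge1/n$, then*
$$R_n^{\rm iid}(\mathcal K_d^{\rm per})\ge\frac1{432\,\epsilon\,n^{3/2}}.$$

*Proof.* Let $D_0=5n$ and $D_1=5n+\sqrt n$. By Lemma 2,
$$\Delta:=s(D_0)-s(D_1)\ge\frac1{108\,\epsilon\,n^{3/2}}.$$

*Step 1: the matrix alone does not distinguish $D_0$ from $D_1$.* Let $y_1,\dots,y_n$ be i.i.d. uniform on $\mathbb R/\mathbb Z$, and put $V_D=(b_D(y_a-y_b))_{a,b}$. Stretch the circle to length $D\in[D_0,D_1]$. The successive gaps $G_1,\dots,G_n$, starting from $y_1$, are uniform on the simplex $\sum_aG_a=D$. They are independent of the cyclic order, whose law does not involve $D$. The matrix $V_D$ is a fixed function of that order and of the censored gaps $\min\{G_a,1\}$.

Let $r\ge1$ count the gaps of length at least one, and let $T=\sum_a\min\{G_a,1\}\le n$. Integrate out the excess lengths of the $r$ long gaps, which sum to $D-T$. This shows that the censored gaps have density
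$$\frac{(n-1)!}{D^{n-1}}\cdot\frac{(D-T)^{r-1}}{(r-1)!}.$$
The reference measure is counting measure on the set of long gaps times Lebesgue measure on the short ones. Neither it nor the support depends on $D$. The score
$$\ell_D=\frac{r-1}{D-T}-\frac{n-1}D$$
therefore has mean zero.

Moving one point changes $r$ by at most 2. It changes $T$, the length of the union of the unit arcs starting at the points, by at most 1. As $D-T\ge4n$, it changes $\ell_D$ by at most $1/n$. The Efron–Stein inequality gives $\mathbb E|\ell_D|\le n^{-1/2}$. Hence the total variation distance satisfies
$$\mathrm{TV}(V_{D_0},V_{D_1})\le\tfrac12\int_{D_0}^{D_1}\mathbb E|\ell_D|\,dD\le\tfrac12.$$

*Step 2: the locations can be made uninformative.* Let $q=\binom n2+1$ and $\delta\in(0,1)$. Independently draw $\omega$ uniformly from $\{1,\dots,\Omega\}$ and $a_0,\dots,a_{q-1}$ uniformly from $[0,1/q]$. Set
$$k_0(t)=(1-\delta)b_D(\omega t_1)+\delta\sum_{j<q}a_j\cos(2\pi jt_1).$$
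This kernel is admissible. Its divergence from $k_1=0$ is within $2\delta$ of $s(D)$, since $g$ is 2-Lipschitz.

Condition on the locations. The data are then the values of $k_0$ at the $q$ lags $0$ and $x_a-x_b$, $a<b$. Almost surely the numbers $\cos(2\pi t_1)$ at these lags are distinct. The matrix $(\cos(2\pi jt_1))_{t,j}$ is then an invertible Chebyshev–Vandermonde matrix. So the second summand of $k_0$ contributes a random vector $Z\in\mathbb R^q$ that has a density and is independent of $\omega$.

Almost surely the first coordinates of the locations, together with 1, are rationally independent. By Weyl's equidistribution theorem, the first summand converges in law to the corresponding entries of $(1-\delta)V_D$ as $\Omega\to\infty$. Adding $Z$ turns this into convergence in total variation, by Skorokhod's representation and the continuity of translation in $L^1$.

By Step 1 and bounded convergence over the locations, the laws of the full data under $D_0$ and $D_1$ have total variation distance at most $\frac12+o(1)$. For any estimator,
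$$\mathbb E_{D_0}|\hat S-s(D_0)|+\mathbb E_{D_1}|\hat S-s(D_1)|\ge(1-\mathrm{TV})\Delta.$$
Letting $\Omega\to\infty$ shows that its worst-case error is at least $\Delta/4-2\delta$. Now let $\delta\to0$. ∎

**Theorem 2 (Lower Bound for Chosen Marginals).** *For all $n$ and $\epsilon>0$,*
$$R_n^{\rm des}(\mathcal K_d^{\rm per})\ge\frac1{120}\min\Big\{1,\frac1{\epsilon n^2}\Big\}.$$

*Proof.* Let $D=5\max\{n^2,1/\epsilon\}$. Lemma 2 gives $s(D)-s(2D)\ge1/(6\epsilon D)$.

Fix an adaptive procedure, extended measurably to all inputs. Run it on the fictitious answers $k_1=0$ and $k_0(t)=\mathbf 1\{t_1\in\mathbb Q\}$. This run produces at most $n^2/2$ random lags $x_a-x_b$, $a<b$. Choose a positive integer $q$ such that, with probability at least $9/10$, we have $qt_1\in\mathbb Z$ for every such lag with $t_1$ rational.

Let $\omega$ be uniform on $\{q,2q,\dots,\Omega q\}$. For irrational $t_1$, the probability that $\operatorname{dist}(\omega t_1,\mathbb Z)<1/D$ tends to $2/D$ as $\Omega\to\infty$. By bounded convergence, this happens for some irrational lag of the run with probability at most $n^2/D+o(1)\le1/5+o(1)$.

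So there is a fixed $\omega$ such that, with probability at least $1/2$, both $b_D(\omega t_1)$ and $b_{2D}(\omega t_1)$ agree with all the fictitious answers. On that event, the procedure follows the same path and returns the same value for both kernels. One of its two expected errors is therefore at least $(s(D)-s(2D))/4$. ∎

### 3.3 Estimator for I.I.D. Marginals

We use Bernstein's inequality in the following form.

**Theorem 3 (Pinelis, 1994).** *Let $Z_1,\dots,Z_N$ be martingale differences in a separable Hilbert space, with $\|Z_j\|\le a$ and $\sum_j\mathbb E[\|Z_j\|^2\mid\text{past}]\le v$. Then*
$$\Pr\Big\{\Big\|\sum_jZ_j\Big\|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

**Balancing.** Given vectors $Y_j,Y_j'$ for $j\le N$ and a number $\sigma\ge1$, set $\Theta_0=0$ and
$$v_j=\frac{Y_j-Y_j'}{2\sigma},\qquad\Theta_j=\Theta_{j-1}-\langle v_j,\Theta_{j-1}\rangle v_j+\frac{Y_j+Y_j'}2,\qquad\hat\mu=\frac{\Theta_N}N.\tag{3}$$
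If the inputs are observable, so is $\hat\mu$.

**Lemma 3.** *Let the inputs be i.i.d. copies of $Y$, with mean $\mu$, $\|\mu\|\le1$ and $\|Y-\mu\|\le\sigma$. Suppose that $\|P(Y-\mu)\|\le\tau$ for an orthogonal projection $P$. Then $\hat\mu-\mu=\zeta+\beta$, where, for every fixed $b\in\mathcal F$ and $k\ge1$,*
$$\mathbb E\langle\zeta,b\rangle^2\le\frac{\sigma^2\|b\|^2}{N^2},\qquad\mathbb E\|\zeta\|^k\le C_k\sigma^kN^{-k/2},\tag{4}$$
$$\|\beta\|\le N\tau+2\|(I-P)\mu\|,\qquad\|P(\zeta+\beta)\|\le3N\tau.\tag{5}$$

*Proof.* As $\|v_j\|\le1$, each $T_j=I-v_j\otimes v_j$ is a contraction. Put $W_j=T_N\cdots T_{j+1}$, with $W_N=I$, and $z_j=\frac12(Y_j+Y_j')-\mu$. Unrolling (3) gives the decomposition with
$$\zeta=\frac1N\sum_jW_jz_j,\qquad\beta=\frac1N\sum_j(W_j-I)\mu.$$
Read in decreasing order of $j$, the vectors $W_jz_j$ are martingale differences of norm at most $\sigma$. Theorem 3 gives the moment bound in (4).

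Next, $\mathbb E[z_j\otimes z_j]=\sigma^2\mathbb E[v_j\otimes v_j]$, since both sides equal half the covariance of $Y$. Also $\langle v_j,h\rangle^2\le\|h\|^2-\|T_jh\|^2$ for every $h$. Since $W_j$ is independent of the $j$-th pair,
$$\mathbb E\langle W_jz_j,b\rangle^2=\sigma^2\mathbb E\langle v_j,W_j^*b\rangle^2\le\sigma^2\mathbb E\big[\|W_j^*b\|^2-\|W_{j-1}^*b\|^2\big].$$
The sum over $j$ telescopes to at most $\sigma^2\|b\|^2$. Orthogonality of martingale differences completes the proof of (4).

Finally, $\|Pv_j\|\le\tau/\sigma$, so $(T_j-I)P$ and $P(T_j-I)$ have norm at most $\tau/\sigma$. Telescoping the product $W_j$ from either side bounds the norms of $(W_j-I)P$ and $P(W_j-I)$ by $N\tau/\sigma$. Splitting $\mu=P\mu+(I-P)\mu$ gives the bound on $\|\beta\|$. We also obtain $\|P\beta\|\le N\tau$ and $\|P\zeta\|\le\tau+N\tau$, which proves (5). ∎

**Control variates.** For periodic kernels, Lemma 3 applies to $Y=\Phi(x)$ with $\tau=0$. For general stationary kernels we first remove the low frequencies.

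**Lemma 4.** *Let $N\ge2$ and $R=N^{7/8}$. From $300N$ i.i.d. locations $y_i$ one can construct*
$$\tilde\Phi(x)=\Phi(x)+\sum_ia_i(x)\Phi(y_i),\qquad\int\tilde\Phi\,d\rho=\mu,$$
*where the functions $a_i$ depend only on the locations. With probability at least $1-CN^{-3}$,*
$$\sup_x\|\tilde\Phi(x)-\mu\|\le C,\qquad\sup_x\|P_R(\tilde\Phi(x)-\mu)\|\le CN^{-3}.$$

*Proof. Step 1: a sparse-grid projection.* Let $\Pi_j$ be the orthogonal projection of $L^2[0,1]$ onto piecewise polynomials of degree below 64 on $2^j$ equal intervals. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$. In one dimension,
$$\|\Delta_je_\xi\|_\infty\le C\min\big\{(\langle\xi\rangle2^{-j})^{64},\ 2^j/\langle\xi\rangle\big\}.$$
The first bound follows from Taylor's theorem on each interval, and the second from one integration by parts against the Legendre basis. The sum of these bounds over $j$ is at most $C$, uniformly in $\xi$.

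Let $\ell=\lfloor\frac{15}{16}\log_2N\rfloor$ and $\Pi=\sum_{|k|\le\ell}\Delta_{k_1}\otimes\dots\otimes\Delta_{k_d}$. Summing over $|k|>\ell$ gives $\|e_\xi-\Pi e_\xi\|_\infty\le C$ for all $\xi\in\mathbb R^d$. When $\langle\xi\rangle\le R$, it gives
$$\|e_\xi-\Pi e_\xi\|_\infty\le C\sum_{|k|>\ell}(R2^{-|k|})^{64}\le CN^{-3}.$$
Applying the spectral theorem to $\Phi(x)=U_x\Phi(0)$, we obtain
$$\|\Phi-\Pi\Phi\|_\infty\le C,\qquad\|P_R\Phi-\Pi P_R\Phi\|_\infty\le CN^{-3}.\tag{6}$$

*Step 2: its Monte Carlo version.* The operator $\Pi$ is an orthogonal projection. Its kernel satisfies
$$\int\Pi(x,y)^2\,d\rho(y)=\Pi(x,x)\le C\sum_{|k|\le\ell}2^{|k|}\le CN^{31/32},$$
and hence $|\Pi(x,y)|\le CN^{31/32}$. For $N$ fresh locations, set $\Pi'f(x)=\frac1N\sum_i\Pi(x,y_i)f(y_i)$.

Fix a bounded $f:\mathcal X\to\mathcal F$. The function $\Pi'f-\Pi f$ is a polynomial of bounded degree on each of at most $N^d$ cubes. Its supremum norm is thus at most $C$ times its maximum over $CN^d$ fixed interpolation nodes. Theorem 3 and a union bound give
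$$\Pr\big\{\|\Pi'f-\Pi f\|_\infty>N^{-1/100}\|f\|_\infty\big\}\le CN^d\exp(-cN^{1/32-1/50})\le CN^{-3}.$$

*Step 3: iteration.* Take independent copies $\Pi_1',\dots,\Pi_{300}'$. Put $f_0=f$ and $f_j=f_{j-1}-\Pi_j'f_{j-1}$. Since $f_{j-1}-f$ lies in the range of $\Pi$,
$$f_j=(f-\Pi f)+(\Pi-\Pi_j')f_{j-1}.$$
Apply Step 2 conditionally at each stage. With probability at least $1-CN^{-3}$,
$$\|f_{300}\|_\infty\le300\|f-\Pi f\|_\infty+N^{-3}\|f\|_\infty.$$
Define $\tilde f=f_{300}+\int(f-f_{300})\,d\rho$. It has the required form and the same integral as $f$, and $\|\tilde f-\int f\,d\rho\|_\infty\le2\|f_{300}\|_\infty$. The construction commutes with $P_R$. Taking $f=\Phi$ and $f=P_R\Phi$ and using (6) completes the proof. ∎

**Theorem 4 (Upper Bound for I.I.D. Marginals).** *Let $m\ge3$ be an integer and $\epsilon\ge n^{-\frac12+\frac1{2(m-1)}}$. Then*
$$R_n^{\rm iid}(\mathcal K_d^{\rm per})\le C_m\,\epsilon^{-1}n^{-3/2}.$$
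*Under $(\star)$, the same holds for $\mathcal K_d$ with a constant $C_{m,d}$.*

*Proof.* Constants may depend on $m$. Let $N=\lfloor n/(2m+300)\rfloor$. If $N<2$, return zero and use $|S|\le4/\epsilon$. Otherwise, run (3) on $m$ disjoint blocks of $2N$ locations to obtain $\hat\mu_1,\dots,\hat\mu_m$. The inputs are as follows.

- On $\mathcal K_d^{\rm per}$, use $Y=\Phi(x)$. Lemma 3 applies with $\sigma=1$, $\tau=0$ and the projection of Lemma 1(a).
- On $\mathcal K_d$, build $\tilde\Phi$ from $300N$ other locations and use $Y=\tilde\Phi(x)$. Condition on those locations and on the event in Lemma 4. Lemma 3 applies with $\sigma=C$, $\tau=CN^{-3}$ and $P=P_R$.

In both cases the errors $e_i=\hat\mu_i-\mu=\zeta_i+\beta_i$ are independent across blocks, and $\|\beta_i\|\le CN^{-7/8}$ by Lemma 1. Define
$$\hat S=\frac1{m!}\sum_{\emptyset\ne A\subseteq\{1,\dots,m\}}(-1)^{m-|A|}|A|^m\,J\Big(\frac1{|A|}\sum_{i\in A}\hat\mu_i\Big),\tag{7}$$
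and clip it to $[-4/\epsilon,4/\epsilon]$. Clipping cannot increase the error. It limits the contribution of the exceptional event in Lemma 4 to $C\epsilon^{-1}N^{-3}$.

Expand each $J$ in (7) to order $m$ around $\mu$, and write $J_k=D^kJ(\mu)/k!$. After multiplication by $|A|^m$, the term of order $k$ is
$$\sum_{i_1,\dots,i_m\in A}J_k[e_{i_1},\dots,e_{i_k}].$$
The alternating sum over $A$ retains only the tuples that use all $m$ indices, namely the permutations $\pi$. So the expression in (7) equals
$$S+\sum_{k=1}^m\frac1{m!}\sum_\pi J_k[e_{\pi(1)},\dots,e_{\pi(k)}]+\mathrm{Rem}.$$

*The remainder.* Proposition 1 and (4) give $\mathbb E|\mathrm{Rem}|\le C\epsilon^{-m}N^{-(m+1)/2}$. By the assumption on $\epsilon$, this is at most $C\epsilon^{-1}n^{-3/2}$.

*The linear term.* Splitting $B=PB+(I-P)B$ and using Lemma 3,
$$\mathbb E|\langle B,e_i\rangle|\le3N\tau\|B\|+\|(I-P)B\|\,(\sigma/N+CN^{-7/8}).$$
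This vanishes in the periodic case. Otherwise Lemma 1(b) bounds it by $C\epsilon^{-1}(N^{-2}+\gamma N^{-7/4})$, which is at most $C\epsilon^{-1}n^{-3/2}$ under $(\star)$.

*The terms with $2\le k\le m$.* Expand every $e_i=\zeta_i+\beta_i$. A term containing some $\zeta_i$ has the form $\langle\zeta_i,b\rangle$, where $b$ depends only on the other blocks and $\mathbb E\|b\|\le C\epsilon^{1-k}N^{-(k-1)/2}$. By (4), its expected absolute value is at most $C\epsilon^{1-k}N^{-(k+1)/2}$. The term containing only the $\beta_i$ is at most $C\epsilon^{1-k}N^{-7k/8}$, which satisfies the same bound. Finally,
$$\epsilon^{1-k}n^{-(k+1)/2}=\epsilon^{-1}n^{-3/2}(\epsilon\sqrt n)^{2-k}\le\epsilon^{-1}n^{-3/2}.\qquad∎$$

### 3.4 Estimator for Chosen Marginals

If every difference of two points of $Y$ is also a difference of two points of $X$, then the marginals on $X$ determine those on $Y$. We will arrange this with $|Y|$ of order $|X|^2$.

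**Random lattices.** Fix a lattice $\Lambda\subset\mathbb R^d$ of covolume one such that $\prod_i|l_i|\ge c$ for every nonzero $l$ in $\Lambda$ or in its dual $\Lambda^*$. The scaled Minkowski embedding of the integers of a totally real number field of degree $d$ has this property. An axis-parallel box of volume below $c$ contains at most one point of either lattice. A box of volume $v$ thus contains at most $C(1+v)$ points.

For $M\ge2$, let $T$ be a diagonal matrix with i.i.d. entries uniform on $[M^{1/d},2M^{1/d}]$. Put $L=T^{-1}\Lambda$, let $z$ be uniform modulo $L$, and define
$$Qf=\frac1{\det T}\sum_{y\in(z+L)\cap[0,1)^d}f(y).$$
Part (a) below is due to Ullrich (2017) for scalar functions. We include its short proof.

**Lemma 5.** *(a) For a Hilbert-space-valued $f\in L^2(\mathcal X)$, extended by zero and with Fourier transform $\widehat f$,*
$$\mathbb E\Big\|Qf-\int f\,d\rho\Big\|^2\le\frac CM\int_{\prod_i|\xi_i|\ge cM}\|\widehat f(\xi)\|^2\,d\xi.$$
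*(b) There is a set $X\subset\mathcal X$ with $|X|\le C\sqrt M$ and $L\cap(-1,1)^d\subseteq X-X$.*

*Proof.* (a) By Parseval's identity in $z$, the left side equals $\sum_{l\in\Lambda^*\setminus0}\mathbb E\|\widehat f(Tl)\|^2$. The vector $Tl$ is uniform on a box of volume $M\prod_i|l_i|$.

Fix $\xi$ and put $v=\prod_i|\xi_i|/M$. The points $l$ whose boxes contain $\xi$ lie in a box of volume $2^{-d}v$, and they satisfy $\max\{c,2^{-d}v\}\le\prod_i|l_i|\le v$. There are none if $v<c$. Otherwise the densities of the vectors $Tl$ at $\xi$ sum to at most $C(1+v)/(Mv)\le C/M$.

(b) We use only the fact that a box of volume $v$ contains at most $C(1+Mv)$ points of $L$. Reflecting coordinates, it suffices to cover the lags in $[0,1)^d$. Partition this cube into the boxes
$$\Omega_k=\{t:2^{-k_i-1}<1-t_i\le2^{-k_i}\text{ for all }i\},\qquad k\in\mathbb N_0^d,$$
and let $\ell=\lfloor\log_2M\rfloor$. The boxes with $|k|>\ell$ are covered by the boxes $\prod_i[1-2^{-k_i'},1]$ with $|k'|=\ell$. Together they contain at most $C\log^{d-1}M$ lattice points. Put these points and the origin in $X$.

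For $|k|\le\ell$, let $q=\lceil(M2^{-|k|})^{1/(2d)}\rceil$. Cut $\Omega_k$ into $q^d$ tiles with sides $\delta_i=2^{-k_i-1}/q$. Choose one lattice point $t'$ from each tile that contains any. Every lattice point of that tile can be written as
$$(t'+\delta)-(s+\delta),\qquad s\in L\cap\prod_i[-\delta_i,\delta_i].$$
Both $t'+\delta$ and $s+\delta$ lie in $\mathcal X$. Adding all of them to $X$ costs at most $q^d+C(1+M2^{-|k|}q^{-d})\le C\sqrt{M2^{-|k|}}$ points. Summing over $k$ proves the claim. ∎

**Theorem 5 (Upper Bound for Chosen Marginals).** *For all $n$ and $\epsilon>0$,*
$$R_n^{\rm des}(\mathcal K_d^{\rm per})\le\frac{16}{\epsilon n^2}.$$
*Under $(\star)$, $R_n^{\rm des}(\mathcal K_d)\le C_d/(\epsilon n^2)$. Both bounds are attained by non-adaptive random designs.*

*Proof. Periodic kernels.* Let $q=\lceil n/2\rceil$ and $M=q^2$, and draw $\theta$ uniformly from $\mathcal X$. Observe the $2q-1\le n$ locations $j\theta \bmod \mathbb Z^d$, for
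$$j\in\{0,1,\dots,q-1\}\cup\{2q-1,3q-1,\dots,q^2-1\}.$$
The differences of these indices include $0,\dots,M-1$. So the data determine $\hat S=J\big(\frac1M\sum_{j<M}\Phi(j\theta)\big)$.

Put $e=\frac1M\sum_{j<M}\Phi(j\theta)-\mu$. Lemma 1(a) gives $\langle B,e\rangle=0$. For $j\ne l$, the point $(j-l)\theta$ is uniform modulo $\mathbb Z^d$, so
$$\mathbb E\langle\Phi(j\theta)-\mu,\Phi(l\theta)-\mu\rangle=\mathbb E\langle\Phi((j-l)\theta)-\mu,\Phi(0)-\mu\rangle=0.$$
Thus $\mathbb E\|e\|^2\le1/M\le4/n^2$, and (2) proves the bound.

*General kernels.* As $|S|\le4/\epsilon$, we may assume that $n$ exceeds a constant depending on $d$. We divide the locations into three groups, each of size at most $n/3$.

1. Use Lemma 5(b) with $M=c_dn^2$ to obtain $J(Q\Phi)$.
2. Independently of $Q$, let $\bar\mu$ be the mean of $\Phi$ over $\lfloor n/3\rfloor$ i.i.d. locations. Put $\bar B=\nabla J(\bar\mu)$ and $r=\|\bar B-B\|$. Proposition 1 gives $\mathbb Er^2\le C/(\epsilon^2n)$.
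3. Let $p=\lceil n^{1/(2d)}\rceil$, and observe the grid $\{0,1/p,\dots,1\}^d$. At each grid point, the data determine $\langle\bar B,\Phi(x)\rangle=\frac d{dt}J(\bar\mu+t\Phi(x))|_{t=0}$. Let $\bar\psi$ be the piecewise multilinear interpolant of these values.

The estimator is
$$\hat S=J(Q\Phi)-Q\bar\psi+\int\bar\psi\,d\rho.$$
Put $f=(\psi-\bar\psi)\mathbf 1_{\mathcal X}$. By (2),
$$|\hat S-S|\le\Big|Qf-\int f\,d\rho\Big|+\frac4\epsilon\|Q\Phi-\mu\|^2.$$
The second term has expectation at most $C/(\epsilon M)$, by Lemma 5(a) and Plancherel's theorem.

For the first term, Lemma 1(b) gives $\|f\|_\infty\le a:=C/(\epsilon p)+r$. The mixed derivatives of a multilinear interpolant are averages of mixed difference quotients. Hence, inside the cube, the derivatives $\partial^\alpha f$ with $\alpha\in\{0,1\}^d$ are bounded by $A:=C(\gamma/\epsilon+p^dr)$. Since $p^d\le C\sqrt n$, the Cauchy–Schwarz inequality gives
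$$\mathbb E[Aa]\le C\gamma/(\epsilon^2p).$$

Let $\Delta_h^\alpha f$ be the mixed difference of $f$ with step $h_i$ in each coordinate where $\alpha_i=1$. If both $x_i$ and $x_i+h_i$ lie in $[0,1]$, that difference contributes a factor $|h_i|$. If only one does, $x_i$ is confined to a set of length at most $2|h_i|$. Therefore
$$\|\Delta_h^\alpha f\|_2^2\le\|\Delta_h^\alpha f\|_1\|\Delta_h^\alpha f\|_\infty\le CAa\prod_{\alpha_i=1}|h_i|.$$

For $k\in\mathbb N_0^d$, let $\Xi_k$ be the set of $\xi$ with $2^{k_i-1}\le|\xi_i|<2^{k_i}$ when $k_i\ge1$, and $|\xi_i|<1$ when $k_i=0$. Take $\alpha_i=\mathbf 1\{k_i\ge1\}$ and $h_i=2^{-k_i-1}$. The Fourier multiplier of $\Delta_h^\alpha$ then has modulus at least one on $\Xi_k$, so $\int_{\Xi_k}|\widehat f|^2\le CAa\,2^{-|k|}$. Sum over $2^{|k|}\ge cM$ and apply Lemma 5(a) conditionally on $\bar\psi$. This gives
$$\mathbb E\Big|Qf-\int f\,d\rho\Big|^2\le\frac{C\gamma\log^{d-1}M}{p\,\epsilon^2M^2}\le\frac C{\epsilon^2M^2},$$
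where the last step uses $\gamma/p\le n^{-1/(4d)}$. ∎

### 3.5 Marginal Complexities

We write $\asymp$ for two-sided bounds up to constant factors.

**Theorem 6 (Stationary Sinkhorn Marginal Complexity).** *For every $\eta>0$,*
$$R_n^{\rm iid}(\mathcal K_d^{\rm per})\asymp\frac1{\epsilon\,n^{3/2}}\quad\text{for }\epsilon\ge n^{-1/2+\eta},$$
$$R_n^{\rm des}(\mathcal K_d^{\rm per})\asymp\min\Big\{1,\frac1{\epsilon\,n^2}\Big\}\quad\text{for }\epsilon>0.$$
*The constants in the first statement depend only on $\eta$, and those in the second are absolute. Under $(\star)$, both statements also hold for $\mathcal K_d$, with constants that depend additionally on $d$.*

*Proof.* Theorems 1 and 2 give the lower bounds for both classes, since $\mathcal K_d^{\rm per}\subset\mathcal K_d$. For the upper bounds, use Theorem 4 with $1/(2(m-1))\le\eta$, Theorem 5, and $|S|\le2$. ∎

## 4 Examples

The following examples give the remaining entries of the table in Sec. 1. The plug-in estimator is $S_n=J(\frac1n\sum_a\Phi(x_a))$.

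**Plug-in on the cube.** Take $k_0=1$ and $k_1(t)=\cos\pi t_1$, with features $u_0=1$ and $u_1(x)=(\cos\pi x_1,\sin\pi x_1)$. Then $C_{00}=1$, $C_{11}=I/2$ and $C_{01}=(0,2/\pi)$. Hence $\psi(x)=\mathrm{const}-g'(2/\pi)\sin\pi x_1$. By (2) and the central limit theorem, $\sqrt n\,\mathbb E|S_n-S|$ tends to a positive limit of order $\min\{1,1/\epsilon\}$. The plug-in estimator thus loses a factor $n$ against (7) on the same data.

**Plug-in for periodic kernels.** Lemma 1(a) and (2) give $\mathbb E|S_n-S|\le4/(\epsilon n)$. For the converse, take $k_0(t)=b_D(t_1)$ and $k_1=0$, and let $D\to\infty$. Then $S\to0$, while $\mathbf K_0$ is the identity with probability tending to one. On that event, $S_n=\frac n2g(1/n)\asymp\min\{1,1/(\epsilon n)\}$.

**Without stationarity.** Take $K_0(x,y)=\sqrt{h(x)h(y)}$ and $K_1=0$, for a continuous $h:\mathcal X\to[\frac12,1]$. The marginals reveal only $n$ values of $h$, and $S=\frac12g(\int h\,d\rho)$. No randomized adaptive method integrates this class with error below order $n^{-1/2}$ (see Novak, 1988). Since $g'$ is bounded below on $[\frac12,1]$, the same holds for estimating $S$ at fixed $\epsilon$.

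## 5 Conclusion

For stationary GPs, the rate $\epsilon^{-1}n^{-1/2}$ can be improved to $\epsilon^{-1}n^{-3/2}$ by changing the estimator, and to $\epsilon^{-1}n^{-2}$ by also choosing the locations. Neither rate can be improved further, even for periodic kernels in one dimension.

The results concern exact marginals, as in Mallasto (2021), and do not address covariances estimated from sample paths. Our constants for non-periodic kernels grow with $d$, and we do not know whether they must. We also leave open the sharp i.i.d. rate for $\epsilon\le n^{-1/2+o(1)}$.

## References

Alweiss, R., Liu, Y. P., and Sawhney, M. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

Dwivedi, R. and Mackey, L. Kernel thinning. *JMLR*, 25, 2024.

Eldar, Y. C., Li, J., Musco, C., and Musco, C. Sample efficient Toeplitz covariance estimation. *SODA*, 2020.

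Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

Genevay, A., Peyré, G., and Cuturi, M. Learning generative models with Sinkhorn divergences. *AISTATS*, 2018.

Koltchinskii, V. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280, 2022.

Koltchinskii, V. and Li, M. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

Krieg, D. Optimal Monte Carlo methods for $L^2$-approximation. arXiv:1705.04567, 2017.

Krieg, D. and Novak, E. A universal algorithm for multivariate integration. *Found. Comput. Math.*, 17, 2017.

Mallasto, A. Estimating 2-Sinkhorn divergence between Gaussian processes from finite-dimensional marginals. arXiv:2102.03267, 2021.

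Minh, H. Q. Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes. arXiv:2011.07489, 2020.

Minh, H. Q. Finite sample approximations of exact and entropic Wasserstein distances between covariance operators and Gaussian processes. arXiv:2104.12368, 2021.

Novak, E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349, Springer, 1988.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

Smolyak, S. A. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 148, 1963.

Ullrich, M. A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.*, 55, 2017.
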